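# The NT-Xent loss critical temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** SimCLR learns representations by minimizing the NT-Xent loss, and the average similarity of positive pairs measures how well it aligns them. We determine the global minimizers of the finite-batch loss, over all measurable encoders, for Gaussian data with Gaussian noise augmentations and a large embedding dimension $d$. Above an explicit critical temperature of order $d^{-1/2}$, they are exactly the normalized orthogonal projections, for every batch size and every data dimension $n\ge d$. This determines the average similarity of the optimal model. The threshold is sharp: just below it, small batches favor a nonlinear encoder that separates difficult examples from easy ones. For the infinite-batch loss we find a different sharp threshold, of order $d^{-1}$.

## 1 Introduction

Contrastive methods learn from unlabeled data by attracting two views of one example and repelling the rest of a batch. In SimCLR (Chen et al., 2020) this is done by the NT-Xent loss, with $N$ examples per batch and temperature $\tau$. Ågren (2022) bounded the average similarity of positive pairs in terms of $\tau\log(2N)$, the loss, and the largest similarities in the batch. These terms interact, and his paper leaves open how well a trained model actually aligns positive pairs. To answer this one has to find the minimizers of the loss.

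Earlier descriptions of the minimizers simplify the problem in various ways. Wang and Isola (2020) use infinitely many negatives and describe the optimum when perfect alignment and uniformity are compatible. Zimmermann et al. (2021) and Johnson et al. (2023) assume that the model can represent the true density ratio of the pairs. Koromilas et al. (2024) treat finite batches of freely placed embeddings. Betser et al. (2026) bound the similarity by a maximal correlation, and Torralba and Weiss (2026) optimize a Gaussian surrogate of the loss. Klindt et al. (2026) prove linear recovery for the data model used here, but with equal data and embedding dimensions, and with a Gaussianity constraint in place of negatives.

This paper treats the finite-batch loss itself, with unrestricted encoders and a dimension bottleneck. Let $\rho\in(0,1)$ be the correlation between two views, and let $\gamma_c(\rho)$ be the unique positive solution $\gamma$ of

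$$\sum_{k\ge1}\frac{h^{2k}}{k!\,(\rho-\rho^{2k})}=4\rho,\qquad h=\frac{\gamma\rho(1-\rho^2)}{\sqrt2}. \tag{1}$$

Suppose that $d\to\infty$ and $1/(\tau\sqrt d)\to\gamma<\infty$. Theorem 1 gives the following for all sufficiently large $d$.

- If $\gamma<\gamma_c$, the minimizers are exactly the normalized orthogonal projections, whatever the batch size.
- If $\gamma>\gamma_c$ and $\limsup\tau\log(2N)<\rho$, no normalized linear map is a minimizer.
- If $\gamma>\gamma_c$ and $\liminf\tau\log(2N)>\rho$, the minimizers are again exactly the normalized orthogonal projections.

The theorem also gives the criterion in the window $\tau\log(2N)=\rho+O(\tau)$. Theorem 2 shows that the infinite-batch threshold is instead $\tau\sim(1-\rho^2)/(\rho d)$.

## 2 The SimCLR framework

The model has the following components.

- **Augmentations.** An example $D\sim\mathcal N(0,I_n)$ gives two views $\sqrt\rho\,D+\sqrt{1-\rho}\,Z$, with independent standard Gaussian noises $Z$. The views are standard Gaussian with correlation $\rho$.
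- **Encoder.** The network, projection head and normalization together form an arbitrary measurable map $f:\mathbb R^n\to S^{d-1}$, where $n\ge d$. Nothing changes if the network only sees an injective measurable transformation of each view.
- **Batch.** There are $N\ge2$ independent examples. We call one view $X$, its partner $X_0$, and the other $M=2N-2$ views $X_1,\dots,X_M$, paired consecutively. For a function $u$ we abbreviate $u=u(X)$ and $u_j=u(X_j)$.
- **Loss.** With $\beta=1/\tau$, the expected NT-Xent loss is

$$L(f)=\mathbb E\,\ell(f\cdot f_0,\dots,f\cdot f_M),\qquad \ell(s)=\log\sum_{j=0}^Me^{\beta s_j}-\beta s_0 .$$

A *projection encoder* is a map $\omega(X)=PX/|PX|$, where $P$ is a $d\times n$ matrix with orthonormal rows. All projection encoders have the same loss. Their average similarity is the classical mean of a sample correlation,

$$\mathbb E[\omega\cdot\omega_0]=\frac{2\,\Gamma(\frac{d+1}2)^2}{d\,\Gamma(\frac d2)^2}\;\rho\;{}_2F_1\!\left(\tfrac12,\tfrac12;\tfrac d2+1;\rho^2\right). \tag{2}$$

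Given $P$, we write $x=PX$, $r=|x|$ and $t_j=\omega\cdot\omega_j$, and we let $y$ denote the remaining $n-d$ coordinates of $X$.

## 3 The NT-Xent loss

Fix $\rho$ and consider a sequence of parameters with $d\to\infty$ and

$$\beta/\sqrt d\to\gamma\in[0,\infty),\qquad \log(2N)-\rho\beta\to\lambda\in[-\infty,\infty]. \tag{3}$$

Constants $c,C>0$ and terms $o(1)$ may depend on $\rho$ and on the sequence, but never on the encoder. A sequence is *negligible* if it is $O(d^{-k})$ for every $k$. A random variable $K$ is *tame* if $\limsup_d\|K\|_q<\infty$ for every $q<\infty$. Products and conditional expectations of tame variables are tame.

We will bound $L(f)-L(\omega)$ from below by a quadratic form in $f-\omega$, with no assumption that $f$ is close to $\omega$. We then determine the sign of this form.

Two inequalities are used repeatedly. Gaussian hypercontractivity (Nelson, 1973) states that $\mathbb E|u\,u'_0|\le\|u\|_{1+\rho}\|u'\|_{1+\rho}$. Fix $p\in(1+\rho,2)$. By Hölder's inequality, for tame $K$ and any two different views $X',X''$ in the batch,

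$$\mathbb E\big[|K|\,|u(X')|\,|u'(X'')|\big]\le C\|u\|_p\|u'\|_p. \tag{4}$$

Next, given $X$, the density of $\omega_0$ is a nondecreasing function of $\omega\cdot\omega_0$. Pairing points by the reflection that exchanges $\omega$ and a unit vector $z$ gives

$$\mathbb E[J(z\cdot\omega_0)\mid X]\ge \mathbb E[J(\omega\cdot\omega_0)\mid X]\qquad\text{for every nonincreasing }J. \tag{5}$$

### 3.1 The softmax weights

Let $\pi_j(s)=e^{\beta s_j}/\sum_ke^{\beta s_k}$, $w(s)=\sum_{j\ge1}\pi_j(s)$ and $\bar w=\mathbb E\,w(t)$. Consider $s=(t_0,\omega\cdot z_1,\dots,\omega\cdot z_M)$, where the $z_j$ lie in the unit ball and are independent of $X$. Uniformly over such $z_j$ and over $j\ge1$,

$$M\pi_j(s)/\bar w,\quad w(s)/\bar w,\quad \bar w/w(s)\quad\text{are tame.} \tag{6}$$

Indeed, $\sqrt d\,s_j$ is subgaussian. So is $\sqrt d\,(t_0-\rho)$, by Bernstein's inequality for $|x|^2$, $|x_0|^2$ and $x\cdot x_0$, together with $|t_0|\le1$. Put $e^U=M^{-1}\sum_{j\ge1}e^{\beta s_j}$. By Jensen's inequality, $e^{|U|}$ is tame. The softmax denominator is within a factor $e^{\beta|t_0-\rho|+|U|}$ of $e^{\beta\rho}+M$. This proves (6) with $M/(M+e^{\beta\rho})$ in place of $\bar w$, and shows that these two numbers are comparable.

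For arbitrary $s\in[-1,1]^{M+1}$ we also have the crude bounds

$$\pi_j(s)\le e^{2\beta}/M,\qquad \tfrac12e^{-2\beta}\le w(s)\le1. \tag{7}$$

Define $K_+=w(t)/\bar w$ and $K_-=M\pi_1(t)/\bar w$. By rotation invariance, $(t_1,\dots,t_M)$ is independent of $(X,X_0)$. Hence $\mathbb E[K_+\mid X,X_0]=\mathbb E[K_-\mid X,X_0]$ is a function of $t_0$, and is symmetric in the two views. The following functions depend only on the radius:

$$a_d=\mathbb E[K_\pm\mid X],\qquad \varphi=\mathbb E[t_0\mid X],$$

$$m^+=\mathbb E[K_+t_0\mid X],\qquad m^{\rm a}=\mathbb E[K_-t_1\mid X],\qquad m^{\rm n}(X_1)=\mathbb E[K_-t_1\mid X_1].$$

We single out two exceptional sets of views,

$$\mathcal B=\{|r^2/d-1|>d^{-1/8}\},\qquad \mathcal T=\mathcal B\cup\{|m^{\rm n}|>d^{-1/4}a_d\}.$$

The first has probability at most $Ce^{-cd^{3/4}}$. The second has negligible probability, because $\sqrt d\,m^{\rm n}/a_d$ is tame.

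Given $X\notin\mathcal B$, we have $|t_0-\rho|\le Cd^{-1/8}$ except with probability $Ce^{-cd^{3/4}}$. Since $\beta=O(\sqrt d)$, (7) gives

$$\mathbb E[K_+|t_0-\rho|\mid X]=o(1)\,a_d\qquad\text{uniformly off }\mathcal B. \tag{8}$$

Repeating the proof of (6) conditionally on $(X,X_0)$, with $t_0$ in place of $\rho$, gives $\mathbb E[K_-^2\mid X,X_0]^{1/2}\le C\,\mathbb E[K_+\mid X,X_0]$. Thus $|m^{\rm a}|\le Cd^{-1/2}a_d$. Now set

$$m=\big(m^+-\tfrac12m^{\rm a}\big)1_{\mathcal B^c}-\tfrac12m^{\rm n}1_{\mathcal T^c}+\tfrac12e^{-2\beta}\varphi\,1_{\mathcal B},\qquad \|u\|_m^2=\mathbb E[m|u|^2].$$

Then $m=(\rho+o(1))a_d$ uniformly off $\mathcal B$.

To control $m$ on $\mathcal B$, write $\varphi=\mathbb E[(b+Z^{(1)})/|be_1+Z|]$, where $b=\rho r/\sqrt{1-\rho^2}$ and $Z$ is standard Gaussian in $\mathbb R^d$. This vanishes at $b=0$. Its derivative in $b$ is $\mathbb E[|Z^\perp|^2/|be_1+Z|^3]$, which is positive, and at least $c/\sqrt d$ for $b\le1$. So $\varphi\ge c\min(r,1)/\sqrt d$.

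It follows that $\|1_{\mathcal B}/m\|_q\le e^{-c_qd^{3/4}}$ for each $q$ and all large $d$. In particular $m>0$ almost everywhere, and $m$ and $1/m$ are tame. Hölder's inequality gives $\|u1_E\|_p\le\|u\|_m\|1_E/m\|_{p/(2-p)}^{1/2}$ for any set $E$. Hence, for each fixed $C'$,

$$\|u\|_p\le C\|u\|_m,\qquad e^{C'\beta}\|u1_{\mathcal B}\|_p+\|u1_{\mathcal T}\|_p\le\varepsilon_d\|u\|_m . \tag{9}$$

Here and below, $\varepsilon_d$ denotes a negligible sequence.

### 3.2 The quadratic lower bound

Let $f$ be any encoder and put $v=f-\omega$. Since $f$ and $\omega$ are unit vectors, $v\cdot\omega=-|v|^2/2$. Write $L(f,f')$ for the loss when $X,X_0$ are encoded by $f$ and the negatives by $f'$. With

$$\hat f=\omega+v1_{\mathcal B^c},\qquad \check f=\omega+v1_{\mathcal T},$$

we pass from $L(f,f)$ to $L(\hat f,f)$, then to $L(\omega,\check f)$, and finally to $L(\omega,\omega)$.

**The first step.** Consider $F=\ell(z\cdot z_0,\dots,z\cdot z_M)$ on the product of unit balls. By (7), its mixed second derivative in $(z,z_0)$ is at most $C\beta e^{C\beta}$. Those in $(z,z_j)$ and $(z_0,z_j)$, for $j\ge1$, are at most $C\beta e^{C\beta}/M$.

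Going from $\hat f$ to $f$ moves $z$ from $\omega$ to $f$ when $X\in\mathcal B$. Compare this with the same move made while every $z_j$ equals $\omega_j$. By the derivative bounds and (4), the expected effects differ by at most $C\beta e^{C\beta}\|v1_{\mathcal B}\|_p\|v\|_p$.

In the comparison configuration, averaging over the negatives turns $F$ into $\bar\ell(z\cdot z_0)$, where $\bar\ell(s)=\mathbb E\,\ell(s,t_1,\dots,t_M)$. By (7), the function $\bar\ell(s)+\frac12\beta e^{-2\beta}s$ is nonincreasing. So (5) shows that, given $X$, the move increases the loss by at least $\frac14\beta e^{-2\beta}\varphi|v|^2$. The same argument applies to the subsequent move of $z_0$. Therefore

$$L(f,f)-L(\hat f,f)\ge\tfrac12\beta e^{-2\beta}\,\mathbb E[\varphi|v|^21_{\mathcal B}]-C\beta e^{C\beta}\|v1_{\mathcal B}\|_p\|v\|_p. \tag{10}$$

**The second step.** Put $\hat v=v1_{\mathcal B^c}$ and $\tilde s=(t_0,\omega\cdot\check f_1,\dots,\omega\cdot\check f_M)$. Convexity of $\ell$ gives

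$$L(\hat f,f)-L(\omega,\check f)\ge\beta\sum_{j\ge1}\mathbb E[\pi_j(\tilde s)\Delta_j],$$

$$\Delta_j=\big(\hat v\cdot\omega_j+\omega\cdot(v1_{\mathcal T^c})_j+\hat v\cdot v_j\big)-\big(\hat v\cdot\omega_0+\omega\cdot\hat v_0+\hat v\cdot\hat v_0\big).$$

We replace $\pi_j(\tilde s)$ by $\pi_j(t)$. Along the segment from $t$ to $\tilde s$, the derivative of $\pi_j$ is bounded by

$$\beta\pi_j\Big(|v1_{\mathcal T}|_j+\sum_{k\ge1}\pi_k|v1_{\mathcal T}|_k\Big).$$

Also $|\Delta_j|\le C(|v|+|v_0|+|v1_{\mathcal T^c}|_j)$. Every nonzero term in the product of these two bounds evaluates $v$ at two different views. By (4) and (6), the replacement costs at most $C\beta^2\bar w\|v1_{\mathcal T}\|_p\|v\|_p$.

Rotation invariance gives

$$\mathbb E[K_+\omega_0\mid X]=m^+\omega,\qquad \mathbb E[K_-\omega_1\mid X]=m^{\rm a}\omega,\qquad \mathbb E[K_-\omega\mid X_1]=(m^{\rm n}\omega)_1. \tag{11}$$

Using $v\cdot\omega=-|v|^2/2$, we obtain

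$$\begin{aligned}\frac{L(\hat f,f)-L(\omega,\check f)}{\beta\bar w}\ge{}&\mathbb E[m|v|^21_{\mathcal B^c}]-\mathbb E[K_+\hat v\cdot\hat v_0]+\mathbb E[K_-\hat v\cdot v_1]\\&-C\beta\|v1_{\mathcal T}\|_p\|v\|_p.\end{aligned} \tag{12}$$

**The third step.** For $\theta\in[0,1]^M$, let $H(\theta)$ be the expectation of $\ell$ at the similarities $t_0$ and $t_j+\theta_j\,\omega\cdot(v1_{\mathcal T})_j$. Telescoping gives

$$H(\mathbf 1)-H(0)\ge\sum_j\big(H(e_j)-H(0)\big)-\sum_{j<k}\sup_\theta|\partial_j\partial_kH|.$$

By (4) and (6), each supremum is at most $C\beta^2\bar w^2M^{-2}\|v1_{\mathcal T}\|_p^2$.

We claim that $H(e_j)\ge H(0)$, and by symmetry we take $j=1$. The variable $V=e^{\beta t_0}+\sum_{k\ge3}e^{\beta t_k}$ is independent of $(\omega,X_1,X_2)$. Condition on $V$ and put $\Psi(s,s')=\log(V+e^{\beta s}+e^{\beta s'})$. By (5), applied to the pair $(X_1,X_2)$, it suffices to show that $\mathbb E\,\Psi(\omega\cdot z,\omega\cdot z')$ is nondecreasing in the angle $\delta\in[0,\pi]$ between the unit vectors $z$ and $z'$.

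This is a spherical form of Slepian's comparison. Use polar coordinates $(R,u)$ for the projection of $\omega$ onto the plane of $z$ and $z'$. The derivative of $\int_{-\pi}^{\pi}\Psi(R\cos u,R\cos(u+\delta))\,du$ in $\delta$ is

$$R\int_0^\pi\big[\partial_2\Psi(R\cos(u+\delta),R\cos u)-\partial_2\Psi(R\cos(u-\delta),R\cos u)\big]\sin u\,du.$$

It is nonnegative, because $\partial_1\partial_2\Psi\le0$ and $\cos(u+\delta)\le\cos(u-\delta)$. Hence

$$L(\omega,\check f)-L(\omega,\omega)\ge-C\beta^2\bar w\|v1_{\mathcal T}\|_p^2. \tag{13}$$

We now combine (10), (12) and (13), and use (4) to replace $\hat v$ by $v$ in the two bilinear terms. By (7) and (9), all errors are negligible. Thus, for every encoder $f$ and every $P$,

$$\frac{L(f)-L(\omega)}{\beta\bar w}\ge Q(v)-\varepsilon_d\|v\|_m^2,\qquad Q(v):=\|v\|_m^2-\mathbb E[K_+v\cdot v_0]+\mathbb E[K_-v\cdot v_1]. \tag{14}$$

### 3.3 The Gaussian limit

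The sign of $Q$ will be decided by functions of the radius, so we first find the limit of the weights. Let $(\xi,\xi_0,\zeta)$ be a centered Gaussian vector with

$$\operatorname{Var}\xi=\operatorname{Var}\xi_0=1,\qquad \operatorname{Cov}(\xi,\xi_0)=\rho^2,\qquad \operatorname{Var}\zeta=(1-\rho^2)^2,$$

$$\operatorname{Cov}(\zeta,\xi)=\operatorname{Cov}(\zeta,\xi_0)=\kappa:=\rho(1-\rho^2)/\sqrt2 .$$

Define $W$, normalized by $\mathbb E\,W(\zeta)=1$, through

$$W(\zeta)\propto\frac1{1+e^{\gamma\zeta-\lambda-\gamma^2/2}} .$$

This means $W\propto e^{-\gamma\zeta}$ if $\lambda=-\infty$, and $W=1$ if $\lambda=+\infty$. Put $\xi^d=(r^2-d)/\sqrt{2d}$. We need two facts.

**(A)** The law of $(\xi^d,\xi^d_0)$ weighted by $K_+$ converges in total variation to the law of $(\xi,\xi_0)$ weighted by $W(\zeta)$.

The vector $(|x|^2,|x_0|^2,x\cdot x_0)$ is a sum of $d$ independent identically distributed vectors of finite variance, and it has a density for $d\ge2$. Under these conditions the central limit theorem holds in total variation (Prokhorov's theorem; see Bally and Caramellino, 2016). Moreover,

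$$\sqrt d\,(t_0-\rho)=\frac{x\cdot x_0-\rho d}{\sqrt d}-\frac{\rho(\xi^d+\xi^d_0)}{\sqrt2}+o_P(1),$$

which gives the covariances above. It remains to identify the limit of

$$\mathbb E[w(t)\mid t_0]=\mathbb E_U\Big[\big(1+e^{\beta(t_0-\rho)-(\log M-\rho\beta)-U}\big)^{-1}\Big].$$

If $\gamma=0$ or $\lambda=\pm\infty$, this is asymptotically proportional to $W$, since $e^{|U|}$ is tame. Otherwise $N\to\infty$, and $e^U$ is an average of $N-1$ independent variables with bounded variance and mean tending to $e^{\gamma^2/2}$. Then $U\to\gamma^2/2$ in probability. Tameness of $K_+$ gives uniform integrability, and (A) follows.

**(B)** We have $\mathbb E[K_-\mid r,r_1]-a_d(r)\to0$ in $L^1$.

Put $s=\omega_1\cdot\omega_2$. In coordinates adapted to $\omega_1$ and $\omega_2$, we have $t_1=\omega^{(1)}$ and $t_2=s\,\omega^{(1)}+\sqrt{1-s^2}\,\omega^{(2)}$. Replacing $s$ by $\rho$ changes $\beta t_2$ by $o_P(1)$, so by (6) it changes $K_-$ by $o(1)$ in $L^1$. After the replacement, $(K_-,r)$ is independent of $r_1$. This proves (B).

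**The limiting operator.** In the Gaussian model, set

$$a(\xi)=\mathbb E[W\mid\xi],\qquad \langle g,g'\rangle=\mathbb E[a\,g\,g'],\qquad (Sg)(\xi)=\frac{\mathbb E[W\,g(\xi_0)\mid\xi]}{a(\xi)} .$$

The Markov operator $S$ is self-adjoint for this inner product. We claim that transitions started at distance $\delta$ can be coupled so that they end at distance at most $\rho^2\delta$.

Under the weighted law, the density of $\zeta$ given $\xi$ is proportional to $W$ times a Gaussian density centered at $\kappa\xi$. By monotone likelihood ratios, $\zeta$ is stochastically increasing in $\xi$. Since $W$ is log-concave, $\zeta-\kappa\xi$ is stochastically decreasing in $\xi$. In the quantile coupling, increasing $\xi$ by $\delta$ therefore changes $\zeta-\kappa\xi$ by an amount in $[-\kappa\delta,0]$. Given $(\xi,\zeta)$, the variable $\xi_0$ is Gaussian with constant variance and mean

$$\rho^2\xi+\frac{\rho^2(1-\rho^2)}{\kappa(2-\rho^2)}\,(\zeta-\kappa\xi).$$

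This mean changes by an amount in $[0,\rho^2\delta]$, which proves the claim.

Thus $S$ contracts the Lipschitz constant of $g$ by $\rho^2$, and likewise that of $\log g$ when $g>0$. Since $S$ is self-adjoint and Lipschitz functions are dense, the spectral theorem gives $\|S\|\le\rho^2$ on the orthogonal complement of the constants. That complement contains $\psi=1/a-1$, so we may define

$$\Lambda(\gamma,\lambda)=\langle\psi,(\rho-S)^{-1}\psi\rangle=\sum_{k\ge0}\rho^{-k-1}\big(\mathbb E[S^k(1/a)]-1\big). \tag{15}$$

With $h=\gamma\kappa$, the function $\log a$ is nonincreasing and $h$-Lipschitz. The weighted law of $\xi$ therefore lies stochastically between $\mathcal N(-h,1)$ and $\mathcal N(0,1)$, and it can be coupled with $\mathcal N(0,1)$ within distance $h$. The function $S^k(1/a)$ has weighted mean $1$, and its logarithm is $h\rho^{2k}$-Lipschitz. Hence $\mathbb E[S^k(1/a)]\le e^{h^2\rho^{2k}}$.

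Equality holds when $\lambda=-\infty$, since then $S^k(1/a)=\exp(h\rho^{2k}(\xi+h)-h^2\rho^{4k}/2)$. Expanding the exponentials and summing gives

$$0=\Lambda(\gamma,+\infty)\le\Lambda(\gamma,\lambda)\le\Lambda(\gamma,-\infty)=\sum_{k\ge1}\frac{h^{2k}}{k!\,(\rho-\rho^{2k})}. \tag{16}$$

**Two limiting forms.** Write $g=\bar g+g^\perp$ with $\bar g=\langle g,1\rangle$, so that $\mathbb Eg=\bar g+\langle\psi,g^\perp\rangle$. Define

$$\begin{aligned}q(g)&=\mathbb E[W(\rho g^2-gg_0)]+\mathbb E[ag]\,\mathbb Eg&&=\rho\bar g^2+\bar g\langle\psi,g^\perp\rangle+\langle g^\perp,(\rho-S)g^\perp\rangle,\\ q'(g)&=\rho\,\mathbb E[W(g^2-gg_0)]+(\mathbb Eg)^2&&=\rho\langle g^\perp,(1-S)g^\perp\rangle+\big(\bar g+\langle\psi,g^\perp\rangle\big)^2 .\end{aligned}$$

The form $q'$ is always coercive, meaning that $q'(g)\ge c\langle g,g\rangle$. For $q$, the Cauchy–Schwarz inequality gives

$$\langle\psi,g^\perp\rangle^2\le\Lambda\,\langle g^\perp,(\rho-S)g^\perp\rangle,$$

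with equality at $g^\perp=(\rho-S)^{-1}\psi$. So $q$ is coercive if $\Lambda<4\rho$, and it takes negative values if $\Lambda>4\rho$.

### 3.4 The sign of the quadratic form

Let $u$ be bounded with $\mathbb E[uX^\top]=0$. Assume that $\Lambda<4\rho$ or that $u$ is odd. We prove that, for large $d$,

$$Q(u)\ge c\|u\|_m^2. \tag{17}$$

The proof separates radial functions from spherical harmonics, as Hwang et al. (2021) and Heilman (2023) do for the unweighted noise stability of sphere-valued functions.

It suffices to treat scalar $u$. By (4) and (9),

$$Q(u)=Q(u1_{\mathcal B^c})+\|u1_{\mathcal B}\|_m^2+o(1)\|u\|_m^2,$$

$$|\mathbb E[u1_{\mathcal B^c}X]|=|\mathbb E[u1_{\mathcal B}X]|\le C\|u1_{\mathcal B}\|_p=o(1)\|u\|_m .$$

So it is enough to prove $Q(u)+|\mathbb E[uX]|^2\ge c\,\mathbb E[a_du^2]$ for $u$ vanishing on $\mathcal B$, without the linear constraint.

Expand $u$ into terms $g(r)Y(\omega)Y'(y)$, where the $Y$ are orthonormal spherical harmonics of degree $l$ and the $Y'$ are orthonormal Hermite polynomials of degree $j$. Let $G_l$ be the Gegenbauer polynomial normalized by $G_l(1)=1$. By the Funk–Hecke formula, $Q$ is diagonal in this expansion, and one term contributes

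$$\mathbb E[mg^2]-\rho^j\,\mathbb E[K_+G_l(t_0)gg_0]+1_{\{j=0\}}\mathbb E[K_-G_l(t_1)gg_1]. \tag{18}$$

The quantity $|\mathbb E[uX]|^2$ adds $(\mathbb Eg)^2$ when $(l,j)=(0,1)$, and $(\mathbb E[rg])^2/d$ when $(l,j)=(1,0)$. By homogeneity we may assume $\mathbb E[a_dg^2]=1$. Then $\mathbb E[mg^2]=\rho+o(1)$. Since $1/a_d$ is tame, $\|g\|_{p'}$ is bounded for every $p'<2$.

Laplace's formula reads $G_l(t)=\mathbb E(t+i\sqrt{1-t^2}\,\eta)^l$, where $\eta$ is a coordinate of a uniform point of $S^{d-2}$. It gives $|G_l(t)|\le t^2+1/(d-1)$ for $l\ge2$, while $G_1(t)=t$. By (4), the last term of (18) is therefore $O(d^{-1/2})$, uniformly in $l\ge1$. Using (8) and $|gg_0|\le(g^2+g_0^2)/2$, we are left with three cases.

- If $l+j\ge2$, the contribution is at least $\rho-\rho^2-o(1)$.
- If $l+j=1$, it is $q_d'(g)+o(1)$, where $q'_d(g)=\rho\,\mathbb E[K_+(g^2-gg_0)]+(\mathbb Eg)^2$.
- If $l=j=0$, it is $q_d(g)+o(1)$, where $q_d(g)=\mathbb E[K_+(\rho g^2-gg_0)]+\mathbb E[K_-gg_1]$. This case does not occur for odd $u$.

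Regard $g$ as a function of $\xi^d$, and let $c_0\in(0,\rho)$ be a coercivity constant for $q$. Replace $g$ by $g1_{\{|g|\le R\}}$ in $q_d(g)-c_0\mathbb E[a_dg^2]$. The diagonal term $(\rho-c_0)\mathbb E[a_dg^2]$ can only decrease. By (4) and the bound in $L^{p'}$ for some $p'\in(p,2)$, the other terms change by an amount that tends to zero as $R\to\infty$, uniformly in $g$ and $d$.

On functions bounded by $R$, facts (A) and (B) give uniform convergence to $q(g)-c_0\langle g,g\rangle\ge0$. Hence $q_d(g)\ge c_0-o(1)$ for the original $g$. The same argument applies to $q'_d$. Summing over the expansion proves (17).

**The choice of projection.** Given $f$, use a singular value decomposition to write

$$\mathbb E[fX^\top]=\frac{\mathbb Er}{d}\,AP,$$

where $A$ is symmetric positive semidefinite and $PP^\top=I_d$. Let $\omega$ be the encoder for this $P$. Then $u=f-A\omega$ satisfies $\mathbb E[uX^\top]=0$, and $u$ is odd if $f$ is odd. With $B=A-I$ we have $v=B\omega+u$ and $B=(d/\mathbb Er)\,\mathbb E[vx^\top]$. In particular $\|B\|_{\rm op}\le C\sqrt d\,\|v\|_p$.

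Let $Q^\circ$ be the form $Q$ with $m$ replaced by $m^\circ=m^+-(m^{\rm a}+m^{\rm n})/2$. By (11), $B\omega$ lies in the kernel of the symmetric bilinear form of $Q^\circ$, so $Q^\circ(v)=Q^\circ(u)$. The function $m-m^\circ$ is tame and vanishes off $\mathcal T$. Therefore

$$|Q(v)-Q(u)|=\big|\mathbb E[(m-m^\circ)(2v\cdot B\omega-|B\omega|^2)]\big|\le\varepsilon_d\|v\|_m^2. \tag{19}$$

Finally, the constraint $|f|=1$ controls $B$ by $u$. Quadratic forms restricted to the sphere make up a rotation-invariant space of dimension at most $d^2$, so its reproducing kernel is bounded by $d^2$. Since $A\succeq0$, $\|A\|_{\rm op}\le C\sqrt d$ and $\big||A\omega|-1\big|\le|u|$, we get

$$\|B\|_{\rm op}\le\|A^2-I\|_{\rm op}\le d^2\,\mathbb E\big||A\omega|^2-1\big|\le Cd^{5/2}\,\mathbb E|u|.$$

Thus $\|v\|_m\le Cd^{5/2}\|u\|_m$. Combining this with (14), (17) and (19) gives, for large $d$,

$$L(f)-L(\omega)\ge c\,\beta\bar w\,d^{-5}\,\|f-\omega\|_m^2\qquad\text{if }\Lambda<4\rho\text{ or }f\text{ is odd.} \tag{20}$$

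### 3.5 The unstable direction

Suppose that $\Lambda>4\rho$, so that $\gamma>0$. Choose a bounded continuous $g$ with $q(g)<0$, a unit vector $e$, and a small fixed $\varepsilon>0$. Define

$$f=\frac{\omega+be}{|\omega+be|},\qquad b=\varepsilon\beta^{-1/2}g(\xi^d). \tag{21}$$

For $0\le j\le M$, a Taylor expansion gives

$$f\cdot f_j=t_j+bb_j-\tfrac12t_j(b^2+b_j^2)+O\big(\beta^{-1/2}(|e\cdot\omega|+|e\cdot\omega_j|)+\beta^{-2}\big).$$

Hence, for $j\ge1$,

$$\delta_j:=\beta(f\cdot f_j-t_j)-\beta(f\cdot f_0-t_0)=\varepsilon^2\big(gg_j-gg_0+\tfrac\rho2(g^2+g_0^2)\big)+R_j,$$

where $R_j\to0$ in probability and $\exp|R_j|$ is tame. The change in $\ell$ is exactly $\log\big(1+\sum_{j\ge1}\pi_j(t)(\exp\delta_j-1)\big)$. Using $\log(1+s)\le s$, and then (A) and (B), we obtain

$$\frac{L(f)-L(\omega)}{\bar w}\le\mathbb E[K_-(\exp\delta_1-1)]=\varepsilon^2q(g)+O(\varepsilon^4)+o(1). \tag{22}$$

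For small $\varepsilon$ and large $d$, this is below a negative constant.

### 3.6 The critical temperature

Inequalities (20) and (22) give the main result.

**Theorem 1.** *Fix $\rho\in(0,1)$. Let $d\to\infty$ with any $n\ge d$ and $N\ge2$, assume (3), and define $\Lambda=\Lambda(\gamma,\lambda)$ by (15). For all sufficiently large $d$ the following hold.*

1. *If $\Lambda<4\rho$, the global minimizers of $L$ over all measurable encoders are exactly the projection encoders, up to null sets. Every minimizer has average similarity (2).*
2. *If $\Lambda>4\rho$, the encoder (21) has smaller loss than every odd encoder, by at least $c\bar w$. In particular, no normalized linear map is a minimizer.*

*The first case holds for every $\lambda$ when $\gamma<\gamma_c(\rho)$, and for every $\gamma$ when $\lambda=+\infty$. The second holds when $\gamma>\gamma_c(\rho)$ and $\lambda=-\infty$.*

The last two sentences follow from (1) and (16). Any sequence with $\beta/\sqrt d$ bounded has a subsequence satisfying (3), so the theorem also has a uniform form. For each $\gamma_0<\gamma_c(\rho)$ there is a $d_0$ such that the minimizers are exactly the projection encoders whenever

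$$n\ge d\ge d_0,\qquad N\ge2,\qquad \tau\ge\frac1{\gamma_0\sqrt d}.$$

This statement fails for every $\gamma_0>\gamma_c(\rho)$, even when $N$ is fixed.

## 4 The infinite-batch loss

For fixed $d$ and $\beta$, Wang and Isola (2020) showed that the loss minus $\log M$ tends to

$$L_\infty(f)=\Phi(\mu)-\beta\,\mathbb E[f\cdot f_0],\qquad \Phi(\mu)=\int\log\Big(\int e^{\beta z\cdot z'}d\mu(z')\Big)d\mu(z),$$

where $\mu$ is the law of $f(X)$. They also showed that the uniform law $\sigma$ minimizes $\Phi$. We need a quantitative version, which is a spherical relative of the Gaussian self-coupling inequality of Zou et al. (2026). Define $\alpha\in(0,1)$ by $\alpha/(1-\alpha^2)=\beta/d$, and let $\bar z$ be the mean of $\mu$. We claim that

$$\Phi(\mu)\ge\Phi(\sigma)+\beta(1-\alpha)|\bar z|^2. \tag{23}$$

On spherical harmonics of degree $l$, the kernel $e^{sz\cdot z'}$ has the eigenvalue $i_l(s)=\Gamma(d/2)(2/s)^{d/2-1}I_{l+d/2-1}(s)$. Put $D_l=\prod_{k<l}(d+2k)$. The dimension $n_l$ of this eigenspace is at most $D_l/l!$, and the Bessel series gives $i_l(s)\le s^le^{s^2/(2d)}/D_l$. Amos (1974) proved that

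$$\frac{I_{\nu+1}(s)}{I_\nu(s)}\ge\frac{s}{\nu+1+\sqrt{s^2+(\nu+1)^2}}\qquad(\nu\ge0),$$

which gives $i_l(\beta)\ge i_0(\beta)(\alpha d)^l/D_l$. For a finite measure $\chi$ on the sphere and $\theta\in\mathbb R^d$, apply Cauchy–Schwarz to the harmonic expansion. These three bounds yield

$$\frac{\big(\int e^{\theta\cdot z}d\chi\big)^2}{\iint e^{\beta z\cdot z'}d\chi\,d\chi}\le\sum_l\frac{n_l\,i_l(|\theta|)^2}{i_l(\beta)}\le\frac1{i_0(\beta)}\exp\frac{|\theta|^2}{\beta(1-\alpha)}. \tag{24}$$

By weak continuity, it suffices to prove (23) when $\mu=k^{-1}\sum_{i\le k}\delta_{z_i}$. By the symmetric case of Sinkhorn's theorem (1964), there are $b_i>0$ such that the matrix $(b_ie^{\beta z_i\cdot z_j}b_j)$ is doubly stochastic. Jensen's inequality in each row gives

$$\Phi(\mu)\ge-\log k-\frac2k\sum_i\log b_i.$$

Apply (24) to $\chi=\sum_ib_i\delta_{z_i}$. The denominator is $k$, and the inequality of arithmetic and geometric means gives $\int e^{\theta\cdot z}d\chi\ge k\exp(\theta\cdot\bar z+k^{-1}\sum_i\log b_i)$. Therefore

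$$\Phi(\mu)\ge\log i_0(\beta)+2\theta\cdot\bar z-\frac{|\theta|^2}{\beta(1-\alpha)}.$$

Since $\Phi(\sigma)=\log i_0(\beta)$, optimizing over $\theta$ proves (23).

Now choose $P$, $B$ and $u$ as in Section 3.4. By (23),

$$\frac{L_\infty(f)-L_\infty(\omega)}\beta\ge\mathbb E[\varphi|v|^2]-\mathbb E[v\cdot v_0]+(1-\alpha)|\mathbb Ev|^2 .$$

The function $B\omega$ lies in the kernel of this form, so we may replace $v$ by $u$. We have $\varphi=\rho+o(1)$ off $\mathcal B$, and the part of $u$ on $\mathcal B$ separates as in Section 3.4, with $\varphi$ in place of $m$. For scalar $u$, the Hermite expansion gives

$$\mathbb E[uu_0]-(1-\alpha)(\mathbb Eu)^2-|\mathbb E[uX]|^2\le\max(\alpha,\rho^2)\,\mathbb Eu^2.$$

If $\limsup\alpha<\rho$, the form is therefore at least $c\,\mathbb E[\varphi|u|^2]$. This vanishes only if $u=0$, which forces $B=0$ and $f=\omega$.

In the other direction, let $\beta/d\to b<\infty$. The density of $t_1$ is proportional to $(1-t^2)^{(d-3)/2}$, so Laplace's method gives

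$$\frac{L_\infty(\omega)}d\to\max_{|t|<1}\Big(b(t-\rho)+\tfrac12\log(1-t^2)\Big).$$

The limit is strictly convex in $b$, with its minimum at $b_c=\rho/(1-\rho^2)$. If $b>b_c$, let $\omega'$ be a projection encoder into $S^{d-2}$ and put $s=b_c/b$. The encoder $(\sqrt s\,\omega',\sqrt{1-s})$ has the loss of $\omega'$ at inverse temperature $s\beta$, so it beats $\omega$ for large $d$. We have proved the following.

**Theorem 2.** *Let $d\to\infty$ with any $n\ge d$ and $1/(\tau d)\to b\in[0,\infty)$. If $b<\rho/(1-\rho^2)$, the minimizers of $L_\infty$ are eventually exactly the projection encoders. If $b>\rho/(1-\rho^2)$, eventually no projection encoder is a minimizer.*

## 5 Final remarks

In the first case of Theorem 1, an optimal SimCLR model keeps the direction of $d$ linear features and discards the other $n-d$ features entirely. Its average similarity (2) depends on neither the temperature nor the batch size. The term $\tau\log(2N)$ from Ågren's bound appears in a different role. Its position relative to $\rho$ decides whether this solution survives below the critical temperature.

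The proof also shows why the transition occurs. A view with a short projection tends to be poorly aligned with its partner. When the batch is small, such views carry most of the loss, while their negatives are typical views. Shifting the two groups in opposite directions, as in (21), lowers the similarities that matter most. With infinitely many negatives all views receive equal weight, and this effect disappears. The two critical temperatures consequently differ by a factor of order $\sqrt d$. For example, $\gamma_c(1/2)\approx2.49$, and at $d=128$ the two asymptotic formulas give about $0.035$ and $0.012$.

These numbers are only indicative, since we have not made $d_0$ explicit. We have also not identified the minimizers in the second case of Theorem 1, or treated finite batches with $\tau\sqrt d\to0$. The results concern global minimizers for isotropic Gaussian pairs, and they make no claim about the convergence of gradient descent.
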